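# Sharp Stability and Generalization Rates for Stochastic Gradient Descent with Momentum under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the time-uniform stability of stochastic gradient descent with momentum (SGDm) on smooth dissipative losses under $\alpha$-stable noise, $1<\alpha<2$. Dang et al. (2025) stated an $O(1/n)$ bound in the 1-Wasserstein distance for the continuous-time limit, and a bound with an additive step-size error for the algorithm. Under their assumptions, we prove $O(1/n)$ stability in total variation, for the limit and for the algorithm at every batch size, with no step-size error. This yields $O(1/n)$ generalization for every bounded measurable loss. For non-convex losses that are quadratic up to a term with bounded gradient, we strengthen their bound from $\mathcal W_1$ to $\mathcal W_p$ for all $p<\alpha$, at the same rate $1/n$. Some restriction of this kind is necessary: we show that their $\mathcal W_1$ bound is false in its stated generality. The worst-case rates are $n^{1-\alpha/p}$ for $\mathcal W_p$ stability and $n^{-\alpha/2}$ for generalization with Lipschitz losses. We prove these upper bounds and show that both exponents are optimal.

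## 1. Introduction

Supervised learning seeks a parameter $\theta\in\mathbb R^d$ with small population risk $\mathbb E_{x\sim\mathcal D}f(\theta,x)$, where $\mathcal D$ is a distribution on a subset $\mathcal X$ of a normed space. The learner sees only an i.i.d. sample $X_n=(x_1,\dots,x_n)$, and so minimizes the empirical risk
$$\widehat F(\theta,X_n)=\frac1n\sum_{i=1}^nf(\theta,x_i).$$
We study heavy-tailed SGDm for this problem:
$$V_k=(1-\eta\gamma)V_{k-1}-\eta G_k(\Theta_{k-1})+\zeta\xi_k,\qquad \Theta_k=\Theta_{k-1}+\eta V_k. \tag{1}$$
Here $\eta,\gamma,\zeta>0$ are the step-size, friction and noise scale, $G_k=\frac1b\sum_{i\in\Omega_k}\nabla f(\cdot,x_i)$ is a mini-batch gradient, and $\xi_k=L_{k\eta}-L_{(k-1)\eta}$ for an $\alpha$-stable Lévy process $L$. The continuous-time limit is the stochastic differential equation (SDE)
$$d\theta_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla\widehat F(\theta_t,X_n)\,dt+\zeta\,dL_t. \tag{2}$$

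Without momentum, Raj et al. (2023) obtained $\mathcal W_1$ stability bounds, and Şimşekli et al. (2024) obtained $O(1/n)$ total variation stability at a fixed step-size. Both assume that the gradient is strongly monotone at large distances. For momentum methods, Lei et al. (2026) study on-average stability without injected noise, and Chen et al. (2026) study normalized updates over a finite horizon.

The closest work is Dang et al. (2025). Their main result, Theorem 3, states that changing one data point moves the invariant measure of (2) by $O(1/n)$ in $\mathcal W_1$, for any dissipative loss with a pseudo-Lipschitz gradient. For the full-batch recursion their bound is $O(1/n+\eta^{1/\alpha})$. They treat $\mathcal W_p$ with $p>1$ only for quadratic losses.

Ergodicity of (2) was studied by Bao and Wang (2022) and Batisse et al. (2026). Liu et al. (2024) prove $\mathcal W_1$ contraction under a large-distance monotonicity assumption and a lower bound on the friction. For non-degenerate Lévy noise, Wang (2016) proves $\mathcal W_p$ decay with a prefactor of order $|z-z'|^{1/p}$ for nearby starting points, which does not give linear stability. Monmarché (2026) studies $\mathcal W_p$ contraction for diffusions.

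Our contributions are the following.

- Under the assumptions of Dang et al., we bound the variation between the two laws separately at every distance from the origin (Theorem 1). The bound holds for (1) and (2), uniformly in time, step-size and batch size. It gives generalization error $O(1/n)$ for bounded measurable losses and $O(n^{-\alpha/2})$ for Lipschitz losses (Corollary 2).
- When the gradient is linear up to a term of growth $|\theta|^\kappa$, we prove $O(1/n)$ stability in $\mathcal W_1$ for $\kappa<\alpha-1$, with no step-size error (Theorem 3). For $\kappa=0$ we prove contraction and $O(1/n)$ stability in $\mathcal W_p$ for every $p<\alpha$, at any friction and noise level (Theorem 4).
- We construct a two-dimensional loss showing that the exponents in these bounds are optimal (Theorem 5). It is a counterexample to Theorem 3 and Corollary 4 of Dang et al. as stated, so their Wasserstein rate can be recovered or strengthened only on a smaller class of losses.

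## 2. Technical Background and Notations

**Algorithmic stability.** For a measurable surrogate loss $\ell$, put $\widehat{\mathcal R}(\theta)=\frac1n\sum_i\ell(\theta,x_i)$ and $\mathcal R(\theta)=\mathbb E_{x\sim\mathcal D}\ell(\theta,x)$. Write $X_n\cong\widehat X_n$ if two datasets differ in at most one point. For a randomized algorithm $\mathcal A$, Theorem 2.2 of Hardt et al. (2016) gives
$$\mathrm{gen}:=\big|\mathbb E[(\widehat{\mathcal R}-\mathcal R)(\mathcal A(X_n))]\big|\le\sup_{X_n\cong\widehat X_n}\sup_x\big|\mathbb E\,\ell(\mathcal A(X_n),x)-\mathbb E\,\ell(\mathcal A(\widehat X_n),x)\big|. \tag{3}$$

**Alpha-stable Lévy processes.** Throughout, $\alpha\in(1,2)$ and $\mathbb Ee^{iu\cdot L_t}=e^{-t|u|^\alpha}$. Then $\mathbb P(|L_t|\ge r)\le Ctr^{-\alpha}$. We may write $L_t=\mathsf B_{S_t}$, where $\mathsf B$ is a Brownian motion and $S$ is an independent subordinator with $\mathbb Ee^{-uS_t}=e^{-t(2u)^{\alpha/2}}$.

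**Weighted total variation.** We write $z=(\theta,v)$ and $\langle z\rangle=1+|z|$. For a signed measure $\nu$ with variation $|\nu|$, let
$$\|\nu\|_q=\int\langle z\rangle^q\,|\nu|(dz).$$
Thus $\|\cdot\|_0$ is the total variation norm.

**Wasserstein distance.** The distance $\mathcal W_p(\nu,\nu')$ is the infimum of $(\mathbb E|Y-Y'|^p)^{1/p}$ over couplings of $\nu$ and $\nu'$. It is lower semicontinuous under weak convergence, and it satisfies $\mathcal W_p^p(\nu,\nu')\le2^{p-1}\|\nu-\nu'\|_p$ (Villani, 2009, Theorem 6.15).

## 3. Assumptions and the Generalization Bound

We run the dynamics on two datasets $X_n$ and $\widehat X_n$, and set
$$\rho=\frac1n\sum_{i=1}^n\|x_i-\hat x_i\|.$$
The mini-batches are i.i.d., uniformly sampled with or without replacement, and independent of $L$. Both runs start from the same $Z_0$, independent of everything else, with $\mathbb P(\langle Z_0\rangle\ge R)\le K_0R^{-\alpha}$ for all $R>0$. Any deterministic starting point qualifies. The laws at time $t$ are denoted by $\mu_t$ and $\hat\mu_t$. For (1), $t=k\eta$, and $t=\infty$ refers to the invariant measures.

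**Assumptions.**

**Condition H1.** $f(\cdot,x)\in C^1(\mathbb R^d)$ for all $x\in\mathcal X$.

**Condition H2.** For all $\theta,\hat\theta,x,\hat x$,
$$|\nabla f(\theta,x)-\nabla f(\hat\theta,\hat x)|\le K_1|\theta-\hat\theta|+K_2\|x-\hat x\|(|\theta|+|\hat\theta|+1).$$

**Condition H3.** There are $m>0$ and $B\ge0$ such that $\theta\cdot\nabla f(\theta,x)\ge m|\theta|^2-B$ for all $\theta,x$.

Conditions H1 and H2 are those of Dang et al., and their third condition implies H3. Their parameter $\beta$ can be absorbed into $f$. The positive constants $c,C$ may change from line to line. They depend only on $d,\alpha,\gamma,\zeta,m,B$, the $K_i$, and the exponents in the statement at hand. They do not depend on $n,b,\eta,t$ or the data.

**Generalization bound.** For $q\in[0,\alpha)$, define
$$\omega_q(\rho)=\begin{cases}\rho,&q<\alpha-1,\\ \rho\log(e+1/\rho),&q=\alpha-1,\\ \rho^{\alpha-q},&q>\alpha-1.\end{cases}$$

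**Theorem 1.** *Assume H1–H3. There is $\bar\eta=\bar\eta(\gamma,m,B,K_1)>0$ such that the following holds for (2), and for (1) with $\eta\le\bar\eta$ and any batch size. The dynamics has a unique invariant measure, and for all $t\le\infty$ and $R\ge1$,*
$$|\mu_t-\hat\mu_t|\big(\{\langle z\rangle\ge R\}\big)\le CR^{-\alpha}\min\{1,\rho R\}. \tag{4}$$
*Consequently, for $q\in[0,\alpha)$ and $p\in[1,\alpha)$,*
$$\|\mu_t-\hat\mu_t\|_q\le C\omega_q(\rho),\qquad \mathcal W_p(\mu_t,\hat\mu_t)\le C\rho^{\alpha/p-1}. \tag{5}$$

In (4), $R^{-\alpha}$ is the order of the mass at distance $R$, and $\rho R$ is the order of the change in the gradient there. All proofs are in the Appendix.

**Corollary 2.** *In the setting of Theorem 1, let $\mathcal X$ have diameter at most $D$, and let $\mathcal A$ output the parameter at any fixed time $t\le\infty$.*

1. *If $|\ell(\theta,x)|\le\langle\theta\rangle^q$ for some $0\le q<\alpha-1$, then $\mathrm{gen}\le CD/n$.*
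2. *If $\ell$ is 1-Lipschitz in $\theta$ and $\ell(0,\cdot)$ is integrable, then $\mathrm{gen}\le C(1+D)n^{-\alpha/2}$.*

Part 1 requires no continuity, so it covers the classification error. Part 2 is better than the rate $n^{1-\alpha}$ obtained by inserting (5) into (3).

## 4. Wasserstein Stability for Asymptotically Quadratic Losses

The loss of rate in (5) comes from distances of order $1/\rho$. It can be avoided if the loss is controlled at infinity. We impose this control on $X_n$ only.

**Condition H4.** There are $\kappa\in[0,1)$ and $K_3$ such that, for every point $x$ of $X_n$, some symmetric matrix $A(x)$ satisfies
$$|\nabla f(\theta,x)-A(x)\theta|\le K_3\langle\theta\rangle^\kappa\quad\text{for all }\theta.$$

For example, a smooth Lipschitz loss with weight decay satisfies H4 with $\kappa=0$, however non-convex it is.

**Theorem 3.** *In the setting of Theorem 1, assume also H4. Then, for all $t\le\infty$,*
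$$\mathcal W_1(\mu_t,\hat\mu_t)\le C\omega_\kappa(\rho).$$
*In particular, $\mathcal W_1(\mu_t,\hat\mu_t)\le C\rho$ if $\kappa<\alpha-1$.*

If H4 holds uniformly over datasets with $\kappa<\alpha-1$, then (3) gives $\mathrm{gen}\le CD/n$ for 1-Lipschitz losses.

**Theorem 4.** *Assume H1–H4 with $\kappa=0$. Consider (2), or (1) with full gradients and $\eta\le\bar\eta$. Let $P_t$ be the transition kernel for $X_n$. For every $p\in[1,\alpha)$ and all probability measures $\nu,\nu'$,*
$$\mathcal W_p(\nu P_t,\nu'P_t)\le Ce^{-ct}\,\mathcal W_p(\nu,\nu'). \tag{6}$$
*Moreover, $\mathcal W_p(\mu_t,\hat\mu_t)\le C\rho$ for all $t\le\infty$.*

The order $\rho$ is optimal: for $f=\frac12|\theta-x|^2$, the invariant measures of neighboring datasets are translates at distance $\rho$. The range of $p$ is also optimal. One-dimensional quadratic losses have stable stationary marginals whose scale varies with the curvature, and stable laws of different scales are at infinite $\mathcal W_\alpha$ distance.

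## 5. Lower Bounds

**Theorem 5.** *Fix $\alpha\in(1,2)$, $\gamma,\zeta>0$, $\kappa\in(0,1)$ and $\epsilon>0$. There is a loss $f:\mathbb R^2\times[-1,1]\to\mathbb R$ that is bounded below, satisfies H1–H3, and satisfies H4 with exponent $\kappa$ for $X_n=(0,\dots,0)$, with the following property. For $q\in[0,\alpha)$, $p\in[1,\alpha)$ and all large $n$, the invariant measures of (2) satisfy*

1. $\max\mathcal W_1(\mu_\infty,\hat\mu_\infty)\ge n^{-(\alpha-\kappa)-\epsilon}$,
2. $\max\|\mu_\infty-\hat\mu_\infty\|_q\ge n^{-(\alpha-q)-\epsilon}$,
3. $\max\mathcal W_p(\mu_\infty,\hat\mu_\infty)\ge n^{-(\alpha/p-1)-2(1-\kappa)-\epsilon}$,

*where the maxima are over $\widehat X_n=(\pm1,0,\dots,0)$. Furthermore, if $\mathcal D$ is uniform on $\{-1,1\}$ and $\ell((a,y),x)=xy$, then at stationarity*

4. $\mathrm{gen}\ge n^{-(1+\alpha-\kappa)/2-\epsilon}$.

Part 1 shows that the exponent and the threshold $\kappa=\alpha-1$ in Theorem 3 are sharp. Parts 2–4, with $\kappa$ close to 1, show that the exponents in (5) and in part 2 of Corollary 2 are sharp. A bound for (1) that is uniform in $\eta$ and $t$ passes to (2), so it cannot have better exponents either.

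**Remark 6.** This loss satisfies all the conditions of Dang et al., with $\lambda_2=\lambda_4=0$ in their notation. For $\kappa>\alpha-1$ and small $\epsilon$, parts 1 and 4 contradict their Theorem 3 and Corollary 4. Their proof uses (6) with $p=1$ under dissipativity alone and attributes it to Bao and Wang (2022). The contraction in that reference is for a cost weighted by a Lyapunov function. Since (6) implies $O(\rho)$ stability (Appendix B.2, Step 4), it fails in our example.

## 6. Conclusion

Heavy-tailed SGDm is $O(1/n)$-stable in total variation under H1–H3, uniformly in time, step-size and batch size. Its Wasserstein stability depends on the loss at infinity. The rate is $1/n$ in every $\mathcal W_p$, $p<\alpha$, for bounded perturbations of linear gradients, while the optimal worst-case exponent is $\alpha/p-1$.

**Limitations and future work.** We have not tracked the dependence of the constants on $d$, $\gamma$ and $\zeta$, and they may be large. The lower bounds match up to an arbitrarily small power of $n$. We do not know whether the logarithm in Theorem 3 is needed at $\kappa=\alpha-1$. Theorem 4 is proved only for full gradients and $\kappa=0$.

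# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A. Proofs of the Results in Section 3

### A.1 Notations

We take $\bar\eta\le\min\{1/2,1/(2\gamma)\}$, and set $t_k=k\eta$, $N_1=\lceil1/\eta\rceil$ and $Ju=(\eta u,u)$. With $Z_k=(\Theta_k,V_k)$, recursion (1) reads $Z_k=\Phi_k(Z_{k-1})+\zeta J\xi_k$, where $\Phi_k$ is the step without additive noise. Let $Q,\widehat Q$ be the one-step kernels for the two datasets. For (1), we now index laws by the step $k$.

Applying H3 at the unit vector opposite to $\nabla f(0,x)$ gives $|\nabla f(0,x)|\le K_1+B$. Hence
$$|G_k(\theta)|+|\widehat G_k(\theta)|\le C\langle\theta\rangle,\qquad \mathbb E|G_k(\theta)-\widehat G_k(\theta)|\le2K_2\rho\langle\theta\rangle. \tag{7}$$
If $Y\ge0$ satisfies $\mathbb P(Y\ge r)\le Kr^{-\alpha}$ for all $r>0$, integrating the tail gives
$$\mathbb E\min\{(Y/R)^2,(Y/R)^q\}\le C_{q,\alpha}KR^{-\alpha}\qquad(0<q<\alpha,\ R>0). \tag{8}$$

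### A.2 Proof of Theorem 1

We use the telescoping argument of Markov chain perturbation theory (Rudolf and Schweizer, 2018), as do Dang et al. The pairing of the weights $\langle z\rangle^q$ and $\langle z\rangle^{1+q}$ appears in Şimşekli et al. (2024). Here we use two values of $q$ at once.

*The recursion.* Let $|h|\le\mathbf 1_{\{\langle z\rangle\ge R\}}$. Then
$$\hat\mu_k(h)-\mu_k(h)=\sum_{j=0}^{k-1}\hat\mu_{k-1-j}\big((\widehat Q-Q)Q^jh\big).$$
Since $|h|\le R^{-q}\langle\cdot\rangle^q$ for both $q=1$ and $q=(\alpha-1)/2$, Lemma 10 gives
$$|(\widehat Q-Q)Q^jh(z)|\le C\eta\rho\,t_{j+1}^{-1/\alpha}e^{-ct_j}\,R\min\big\{(\langle z\rangle/R)^2,(\langle z\rangle/R)^{(1+\alpha)/2}\big\}.$$
By Lemma 7 and (8), the minimum has expectation at most $CR^{-\alpha}$ under every $\hat\mu_i$. Also $\sum_j\eta\,t_{j+1}^{-1/\alpha}e^{-ct_j}\le C$, because $\alpha>1$. The left side of (4) is therefore at most $C\rho R^{1-\alpha}$. By Lemma 7 it is also at most $CR^{-\alpha}$. This proves (4) for finite $k$.

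Lemma 7 and (16), with $q=1$, give $\|\delta_zQ^{k+l}-\delta_zQ^k\|_1\le Ce^{-ct_k}\langle z\rangle$ for all $l$. Thus $\delta_zQ^k$ converges in $\|\cdot\|_1$, and by (16) the limit does not depend on $z$. The limit is the unique invariant measure, and (4) extends to $k=\infty$.

*The SDE.* After subtracting $\zeta L$ from the velocity, (2) becomes an ordinary differential equation with a Lipschitz vector field and càdlàg forcing. Gronwall's inequality and convergence of Riemann sums show that the full-gradient iterate $Z_k$ with $\eta=t/k$ converges almost surely to $(\theta_t,v_t)$.

The norms $\|\cdot\|_q$, and the variation of a measure on an open set, are lower semicontinuous under weak convergence. Hence Lemma 7, (16) and (4) pass to (2). For the tail bounds, use the open set $\{\langle z\rangle>R/2\}$. The preceding paragraph then applies to (2) as well.

*Consequences.* By (4),
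$$\|\mu_t-\hat\mu_t\|_q\le C\min\{1,\rho\}+Cq\int_1^\infty R^{q-1-\alpha}\min\{1,\rho R\}\,dR\le C\omega_q(\rho).$$
Taking $q=p>\alpha-1$ gives the bound on $\mathcal W_p$. ∎

### A.3 Technical Lemmas

The first lemma rescales the classical kinetic Lyapunov function, which is also used by Bao and Wang (2022).

**Lemma 7.** *For $\eta\le\bar\eta$, $q\in(0,1]$, $k\ge0$ and $R>0$,*
$$Q^k\langle\cdot\rangle^q(z)\le Ce^{-ct_k}\langle z\rangle^q+C,\qquad \mathbb P(\langle Z_k\rangle\ge R)\le CK_0R^{-\alpha},$$
*with $C$ independent of $K_0$. In particular, if $Z_0=z$ and $1\le p<\alpha$, then $\|\langle Z_k\rangle\|_{L^p}\le C\langle z\rangle$.*

*Proof.* Let $U=\widehat F(\cdot,X_n)-\min\widehat F(\cdot,X_n)$. By H3, the minimum is attained in the ball of radius $\sqrt{B/m}$. Set
$$H(z)=U(\theta)+\tfrac14|v|^2+\tfrac14|v+\gamma\theta|^2.$$
Then $c|z|^2\le H\le C\langle z\rangle^2$ and $\nabla H$ is Lipschitz. Since $H\ge0$, it follows that $|\nabla H|^2\le CH$. A direct computation gives
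$$(v,-\gamma v-\nabla U)\cdot\nabla H=-\tfrac\gamma2\big(|v|^2+\theta\cdot\nabla U\big).$$
By (7), $|\Phi_1(z)-z|\le C\eta\langle z\rangle$, and $\mathbb E\Phi_1(z)-z=\eta(v,-\gamma v-\nabla U)+O(\eta^2\langle z\rangle)$. Taylor's formula and H3 now give, for $\bar\eta$ small enough,
$$\mathbb EH(\Phi_1(z))\le(1-c\eta)H(z)+C\eta. \tag{9}$$

For $R\ge1$, let $W_R=\psi(H/R^2)$ with $\psi(u)=(1+u)^{q/2}-1$. The function $\psi$ is concave, $0\le\psi'\le1$, and $u\psi'(u)\ge\frac q2\psi(u)$. Bounding $\psi$ by its tangent and using (9), we get
$$\mathbb EW_R(\Phi_1(z))\le(1-c\eta)W_R(z)+C\eta R^{-2}.$$
Since $|\nabla H|^2\le CH$, the gradient of $W_R$ is $CR^{-2}$-Lipschitz and $\sqrt{1+H/R^2}$ is $CR^{-1}$-Lipschitz. Therefore
$$W_R(z+y)+W_R(z-y)-2W_R(z)\le C\min\{(|y|/R)^2,(|y|/R)^q\}.$$
By symmetry of $\xi_1$ and (8), adding the noise increases the expectation by at most $C\eta R^{-\alpha}$. Iterating,
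$$Q^kW_R\le e^{-ct_k}W_R+CR^{-\alpha}.$$
The case $R=1$ gives the first claim. For the second, take $q=1$. Then $\mathbb EW_R(Z_0)\le CK_0R^{-\alpha}$ by (8), and $W_R\ge c$ on $\{\langle z\rangle\ge R\}$ when $R\ge2$. Since $K_0\ge1$, Markov's inequality proves the claim for $R\ge2$, and smaller $R$ are trivial. For $Z_0=z$, take $K_0=\langle z\rangle^\alpha$ and integrate the tail. ∎

The next lemma is the main tool. Conditioning on the subordinator follows Zhang (2013) and Wang and Wang (2014). Coupling by change of measure for kinetic diffusions appears in Guillin and Wang (2012), and exponential moments of $1/S_1$ are used by Gordina et al. (2011). With stable noise, canceling the difference of the forces at every step has a cost that diverges as $\eta\to0$. We instead correct the accumulated error on windows of geometrically decreasing length.

Write $[z]_\tau=|\theta|/\tau+|v|$.

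**Lemma 8.** *Let $N\ge2$ and $\tau=N\eta\le2$. Let $G_k,G_k'$ be $K_1$-Lipschitz vector fields, possibly random but independent of $L$, with $\sup|G_k-G_k'|\le\Gamma$. Let $\nu,\nu'$ be the laws after $N$ steps of (1) with these fields, started from $z,z'$. Put*
$$\varepsilon=\tau^{-1/\alpha}\big([z-z']_\tau+\tau\Gamma\big).$$
*If $\varepsilon\le\varepsilon_0$, then $\nu'\ll\nu$, and for every $r\in[1,\infty)$,*
$$\|d\nu'/d\nu-1\|_{L^r(\nu)}\le C_{r,\varepsilon_0}\,\varepsilon.$$

*Proof.* We may assume $\varepsilon>0$. Condition on $S$ and on the fields. The $\xi_k$ are then independent with laws $N(0,s_kI)$, where $s_k=S_{t_k}-S_{t_{k-1}}$. We drive the first chain by $\zeta\xi_k$ and the second by $\zeta\xi_k+u_k$, with predictable controls $u_k$ chosen so that $Z_N'=Z_N$.

With $\lambda=1-\eta\gamma$, the difference $\Delta_k=Z_k'-Z_k$ satisfies
$$\Delta_k^v=\lambda\Delta_{k-1}^v+u_k+\eta e_k,\qquad \Delta_k^\theta=\Delta_{k-1}^\theta+\eta\Delta_k^v,\qquad |e_k|\le K_1|\Delta_{k-1}^\theta|+\Gamma, \tag{10}$$
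where $e_k=G_k(\Theta_{k-1})-G_k'(\Theta_{k-1}')$ is predictable. On any window of $M$ steps, relabeled $1,\dots,M$, with $\sigma=M\eta\le2$, Gronwall's inequality gives
$$\max_{k\le M}[\Delta_k]_\sigma\le C\Big([\Delta_0]_\sigma+\sum_k|u_k|+\sigma\Gamma\Big). \tag{11}$$

*Step 1: one window.* Let $M\ge4$ be a power of two, and let $I_1,I_2$ be the first and last quarters of the window. Put $S(I)=\sum_{k\in I}s_k$. Take $u_k=a_is_k/S(I_i)$ for $k\in I_i$, and $u_k=0$ elsewhere. If all the $e_k$ were zero, (10) would give
$$\Delta_M^v=\lambda^M\Delta_0^v+A_1a_1+A_2a_2,\qquad \lambda\Delta_M^v+\gamma\Delta_M^\theta=\lambda\Delta_0^v+\gamma\Delta_0^\theta+a_1+a_2,$$
where $A_i=\sum_{k\in I_i}\lambda^{M-k}s_k/S(I_i)$. Choose $a_1,a_2\in\mathbb R^d$ so that both right sides vanish. Then
$$(A_2-A_1)a_1=(\lambda^M-\lambda A_2)\Delta_0^v-\gamma A_2\Delta_0^\theta.$$
Here $A_2-A_1\ge\lambda^{M/4}-\lambda^{3M/4}\ge c\sigma$ and $|\lambda^M-\lambda A_2|\le1-\lambda^M\le\gamma\sigma$. Hence $|a_1|+|a_2|\le C[\Delta_0]_\sigma$. By linearity of (10), the actual $\Delta_M$ is the response to the terms $\eta e_k$ alone. So (11) yields
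$$[\Delta_M]_\sigma\le2\eta\sum_k|e_k|\le C\sigma^2[\Delta_0]_\sigma+C\sigma\Gamma. \tag{12}$$

If $M=2$, choose $u_1$ so that $\Delta_1^v=-\Delta_0^\theta/\eta$, and then $u_2$ so that $\Delta_2^v=0$. This gives $\Delta_2=0$, with $|u_1|+|u_2|\le C([\Delta_0]_\sigma+\sigma\Gamma)$. In this case write $I_i=\{i\}$ and $a_i=u_i$.

*Step 2: all windows.* Let $l\ge1$ be maximal with $2^{l+1}-2\le N$. Use no control for the first $N-(2^{l+1}-2)$ steps, and then use consecutive windows of $2^l,2^{l-1},\dots,2$ steps. The last window ensures $\Delta_N=0$. The durations are $\tau_j=2^{-j}\tau_0$, with $\tau/4\le\tau_0\le\tau$.

Let $E_j$ be the value of $[\Delta]_{\tau_j}/\tau_j$ at the start of window $j$. By (11) and (12),
$$E_0+\Gamma\le C\tau^{1/\alpha-1}\varepsilon,\qquad E_{j+1}\le C4^{-j}E_j+C\Gamma.$$
The factor $C4^{-j}$ exceeds $1/2$ only for a bounded number of $j$, so $E_j\le C\tau^{1/\alpha-1}\varepsilon$ for all $j$. In window $j$ we therefore have $|a_i|\le C\varepsilon\tau_j^{1/\alpha}2^{-j(1-1/\alpha)}$. Since $\sum_{k\in I_i}|u_k|^2/s_k=|a_i|^2/S(I_i)$, scaling of $S$ gives
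$$\sum_{k\le N}\frac{|u_k|^2}{\zeta^2s_k}\le\varepsilon^2Y,\qquad Y=C\sum_{j<l}4^{-j(1-1/\alpha)}\Big(\frac1{T_{j,1}}+\frac1{T_{j,2}}\Big), \tag{13}$$
where each $T_{j,i}$ is a function of $S$ with the law of $S_1$.

Chernoff's bound gives $\mathbb P(S_1\le x)\le\exp(-cx^{-\alpha/(2-\alpha)})$. As $\alpha/(2-\alpha)>1$, all exponential moments of $1/S_1$ are finite. The weights in $Y$ are summable, so Jensen's inequality gives $\mathbb Ee^{wY}\le C_w$ for every $w>0$, uniformly in $l$.

*Step 3: change of measure.* Let
$$\mathcal E=\exp\Big(-\sum_k\frac{u_k\cdot\xi_k}{\zeta s_k}-\sum_k\frac{|u_k|^2}{2\zeta^2s_k}\Big).$$
Under $\mathcal E\cdot\mathbb P$, the law of $S$ and the fields is unchanged, and the variables $\xi_k+u_k/\zeta$ are conditionally independent with laws $N(0,s_kI)$. Thus $\nu'(h)=\mathbb E[\mathcal Eh(Z_N')]=\mathbb E[\mathcal Eh(Z_N)]$, that is,
$$(d\nu'/d\nu)(Z_N)=\mathbb E[\mathcal E\mid Z_N]. \tag{14}$$
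For real $w$, the exponential martingale identity and (13) give
$$\mathbb E\mathcal E^w\le\mathbb E\exp\big(\tfrac12(w^2+|w|)\varepsilon^2Y\big).$$
Taking $w=2r$ gives $\|\mathcal E\|_{L^{2r}}\le C$. Taking $w=\pm1/\varepsilon$ gives $\|\log\mathcal E\|_{L^{2r}}\le C\varepsilon$. Since $|\mathcal E-1|\le(1+\mathcal E)|\log\mathcal E|$, the Cauchy–Schwarz inequality and (14) finish the proof. ∎

The following is a version of Harris' theorem, proved by the method of Hairer and Mattingly (2011).

**Lemma 9.** *Let $\mathcal V(z,z')$ be either $\langle z\rangle^q+\langle z'\rangle^q$ with $q\in(0,1]$, or $|z-z'|$. Suppose that for all $k,z,z'$, every coupling $(Y,Y')$ of $\delta_zQ^k$ and $\delta_{z'}Q^k$ satisfies*
$$\mathbb E\mathcal V(Y,Y')\le Ke^{-ct_k}\mathcal V(z,z')+K.$$
*Then some coupling satisfies*
$$\mathbb E\big[\mathbf 1_{Y\ne Y'}(1+\mathcal V(Y,Y'))\big]\le Ce^{-c't_k}(1+\mathcal V(z,z')), \tag{15}$$
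*where $C,c'>0$ may also depend on $K$ and $c$. In particular, by Lemma 7,*
$$\|\delta_zQ^k-\delta_{z'}Q^k\|_q\le Ce^{-ct_k}\big(\langle z\rangle^q+\langle z'\rangle^q\big). \tag{16}$$

*Proof.* Choose $k_*\ge N_1$ with $t_{k_*}\le C$ and $Ke^{-ct_{k_*}}\le1/4$. On $\{\mathcal V\le4K\}$ the distance $|z-z'|$ is bounded. By Lemma 8, the density $\varphi$ of $\delta_{z'}Q^{N_1}$ with respect to $\nu=\delta_zQ^{N_1}$ is then bounded in $L^2(\nu)$. The Cauchy–Schwarz inequality gives
$$1=\nu(\varphi)^2\le\nu(\min\{1,\varphi\})\,\nu(\varphi\max\{1,\varphi\}).$$
So the two laws have common mass at least some constant $a\in(0,1]$, and this remains true at step $k_*$.

Let $w=a\mathcal V/(2K)$ and $\mathsf d=\mathbf 1_{z\ne z'}(1+w)$. For $z\ne z'$, take a maximal coupling at step $k_*$. If $\mathcal V\le4K$, then $\mathbb E\mathsf d(Y,Y')\le1-a/2+w/4$. Otherwise $w>2a$ and $\mathbb E\mathsf d(Y,Y')\le1+w/2$. In both cases
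$$\mathbb E\mathsf d(Y,Y')\le(1-a/3)\,\mathsf d(z,z').$$
Iterate over blocks of $k_*$ steps. A maximal coupling on the last incomplete block costs only a constant factor. ∎

**Lemma 10.** *If $q\in(0,1]$ and $h$ is measurable with $|h|\le\langle\cdot\rangle^q$, then for all $j\ge0$,*
$$|(\widehat Q-Q)Q^jh(z)|\le C\eta\rho\,t_{j+1}^{-1/\alpha}e^{-ct_j}\langle z\rangle^{1+q}.$$

*Proof.* Use the same noise and mini-batch for one step from $z$. Then $\widehat Z_1=Z_1+Ju$ with $u=\eta(G_1(\theta)-\widehat G_1(\theta))$. By (7), $|u|\le C\langle z\rangle$ and $\mathbb E|u|\le C\eta\rho\langle z\rangle$. It suffices to show, conditionally on the mini-batch, that
$$|\mathbb E[Q^jh(Z_1+Ju)-Q^jh(Z_1)]|\le C|u|\,t_{j+1}^{-1/\alpha}e^{-ct_j}\langle z\rangle^q. \tag{17}$$

Let $j\le1$. The shift by $Ju$ is a translation of $\xi_1$ by $u/\zeta$. The density $p_\eta$ of $\xi_1$ is a Gaussian mixture, so
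$$\int\langle y\rangle|\nabla p_\eta(y)|\,dy\le C\,\mathbb E[1+S_\eta^{-1/2}]\le C\eta^{-1/\alpha}.$$
Together with $|Q^jh|\le C\langle\cdot\rangle^q$, this proves (17).

Let $j\ge2$. Put $N=\min\{j,N_1\}$ and $g=Q^{j-N}h-Q^{j-N}h(0)$. By (16), $|g|\le Ce^{-ct_j}\langle\cdot\rangle^q$. For $|u|\le t_N^{1/\alpha}$, apply Lemma 8 to the starting points $y$ and $y+Ju$, with $\Gamma=0$. Hölder's inequality and Lemma 7 give
$$|Q^Ng(y+Ju)-Q^Ng(y)|\le C|u|\,t_N^{-1/\alpha}e^{-ct_j}\langle y\rangle^q.$$
For general $u$, subdivide the segment. The same bound then holds with $\langle y\rangle+|u|$ in place of $\langle y\rangle$. Taking $y=Z_1$, averaging over $\xi_1$ and decreasing $c$ proves (17). ∎

### A.4 Proof of Corollary 2

Neighboring datasets have $\rho\le D/n$, so part 1 follows from (3) and (5).

For part 2, subtracting $\ell(0,x)$ does not change $\mathrm{gen}$, so assume $|\ell(\theta,x)|\le|\theta|$. Fix $R\ge1$ and split $\ell=\ell\mathbf 1_{|\theta|\le R}+\ell\mathbf 1_{|\theta|>R}$. By (3) and (4), the first part contributes at most
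$$\sup_{X_n\cong\widehat X_n}\int\min\{\langle z\rangle,R\}\,d|\mu_t-\hat\mu_t|\le C\frac DnR^{2-\alpha}.$$

For the second part, let $\Upsilon(r)=\sup_{|\theta|\le r}|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|$. The process $\widehat{\mathcal R}-\mathcal R$ vanishes at 0. By Hoeffding's lemma, its increments are sub-Gaussian with parameter $|\theta-\theta'|/\sqrt n$. Dudley's entropy bound on a Euclidean ball gives $\mathbb E\Upsilon(r)\le Cr/\sqrt n$. Lemma 7 holds for every dataset, so the second part contributes at most
$$\sum_{j\ge0}\mathbb E\Big[\Upsilon(2^{j+1}R)\,\mathbb P\big(|\mathcal A(X_n)|>2^jR\mid X_n\big)\Big]\le Cn^{-1/2}R^{1-\alpha}.$$
Take $R=\sqrt n$. ∎

## B. Proofs of the Results in Section 4

By the weak limits in Appendix A.2 and lower semicontinuity of $\mathcal W_p$, it suffices to treat (1) at finite times.

Letting $|\theta|\to\infty$ in H2–H4 gives $mI\le A(x)\le K_1I$. Let $Q_0$ be the kernel of (1) for the loss $\frac12\theta\cdot A(x)\theta$ on $X_n$. Its iterates satisfy $Z_k^0=\mathsf M_kZ_{k-1}^0+\zeta J\xi_k$ with i.i.d. matrices $\mathsf M_k$. For this loss $H$ is a quadratic form, so scaling $z$ removes the additive constant in (9). Hence
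$$\mathbb E|\mathsf M_k\cdots\mathsf M_{i+1}z|\le Ce^{-c(t_k-t_i)}|z|. \tag{18}$$
Run both chains from $z$ with the same noise and mini-batches. Then
$$Z_k-Z_k^0=-\eta\sum_{i=1}^k\mathsf M_k\cdots\mathsf M_{i+1}Jg_i(\Theta_{i-1}),$$
where $g_i$ is $G_i$ minus its linear part, so that $|g_i|\le K_3\langle\cdot\rangle^\kappa$. Each matrix product is independent of the vector it multiplies. By (18) and Lemma 7,
$$\mathbb E|Z_k-Z_k^0|\le C\langle z\rangle^\kappa. \tag{19}$$

### B.1 Proof of Theorem 3

If $\kappa=0$, replace it by $(\alpha-1)/2$. Let $h$ be 1-Lipschitz. By (18), $Q_0^jh$ is $Ce^{-ct_j}$-Lipschitz. By (19), $|(Q^j-Q_0^j)h|\le C\langle\cdot\rangle^\kappa$. Write $j=i+i'$ with $i=\lfloor j/2\rfloor$. Then
$$Q^jh=Q_0^jh+(Q^i-Q_0^i)Q_0^{i'}h+Q^i(Q^{i'}-Q_0^{i'})h.$$
The second term is bounded by $Ce^{-ct_{i'}}\langle\cdot\rangle^\kappa$. By (16), the third differs from a constant by at most $Ce^{-ct_i}\langle\cdot\rangle^\kappa$. Therefore, for probability measures $\nu,\nu'$ with finite mean,
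$$|(\nu'-\nu)(Q^jh)|\le Ce^{-ct_j}\big(\mathcal W_1(\nu,\nu')+\|\nu-\nu'\|_\kappa\big). \tag{20}$$

Choose $0=k_0<\dots<k_l=k$ so that all blocks have $N_1$ steps, except possibly a shorter first block. Put $\nu_i=\hat\mu_{k_{i-1}}Q^{k_i-k_{i-1}}$. Then
$$\hat\mu_k(h)-\mu_k(h)=\sum_{i=1}^l(\hat\mu_{k_i}-\nu_i)(Q^{k-k_i}h).$$
By Lemma 7, Theorem 1 applies with initial law $\hat\mu_{k_{i-1}}$. It gives $\|\hat\mu_{k_i}-\nu_i\|_\kappa\le C\omega_\kappa(\rho)$.

Within a block, couple the two chains synchronously. By (7) and Lemma 7, their expected distance $e_s$ satisfies $e_0=0$ and $e_s\le(1+C\eta)e_{s-1}+C\eta\rho$. Thus $\mathcal W_1(\hat\mu_{k_i},\nu_i)\le C\min\{1,\rho\}\le C\omega_\kappa(\rho)$, where the bound by a constant follows from the bounded means. Summing (20) over the blocks proves the theorem. ∎

### B.2 Proof of Theorem 4

We first take $p\in(1,\alpha)$, with conjugate exponent $p'$. We use an inequality of Peyre (2018) for $p=2$ and Ledoux (2017) for general $p$, and recall its proof.

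**Lemma 11.** *Let $\nu,\nu'$ be absolutely continuous probability measures with finite $p$-th moments. If $|\nu'(h)-\nu(h)|\le K\|\nabla h\|_{L^{p'}(\nu)}$ for all bounded Lipschitz $h$, then $\mathcal W_p(\nu,\nu')\le pK$.*

*Proof.* The Hopf–Lax function $h_u(z)=\inf_y\{h(y)+|z-y|^p/(pu^{p-1})\}$ is bounded and Lipschitz in $(u,z)$, and solves $\partial_uh_u=-|\nabla h_u|^{p'}/p'$ almost everywhere. Let $\nu_u=(1-u)^p\nu+(1-(1-u)^p)\nu'$ and $n_u=\|\nabla h_u\|_{L^{p'}(\nu)}$. Young's inequality gives
$$\frac d{du}\nu_u(h_u)\le-\frac{(1-u)^p}{p'}n_u^{p'}+p(1-u)^{p-1}Kn_u\le\frac{(pK)^p}p.$$
Integrate over $[0,1]$ and use the Kantorovich duality $\frac1p\mathcal W_p^p=\sup_h\{\nu'(h_1)-\nu(h)\}$. ∎

With full gradients, $\mathsf M_k=\mathsf M$ is deterministic. As $\kappa=0$, the bound (19) holds pathwise:
$$|Z_k-Z_k^0|\le C,\qquad Z_k^0=\mathsf M^kz+Y_k,\qquad Y_k=\zeta\sum_{i\le k}\mathsf M^{k-i}J\xi_i. \tag{21}$$
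The vector $Y_k$ is symmetric $\alpha$-stable. By Lemma 7 for the quadratic loss, it is bounded in $L^r$ for $r<\alpha$, uniformly in $k$. For $k\ge2$ it has a density, since $(u,u')\mapsto\mathsf MJu+Ju'$ is invertible.

Fix $k\ge N_1$ and $|z-z'|\le1$. Put $\nu=\delta_zQ^k$, $\nu'=\delta_{z'}Q^k$ and $\nu^0=\delta_zQ_0^k$.

*Step 1: the density ratio.* By (21), every coupling $(Y,Y')$ of $\delta_yQ^j$ and $\delta_{y'}Q^j$ satisfies $\mathbb E|Y-Y'|\le|\mathsf M^j(y-y')|+C$. Lemma 9 with $\mathcal V=|y-y'|$ gives
$$\|\delta_yQ^j-\delta_{y'}Q^j\|_0\le Ce^{-ct_j}(1+|y-y'|).$$
Let $\varphi_0$ be the density of $\delta_{z'}Q^{N_1}$ with respect to $\delta_zQ^{N_1}$, and let $\varphi=d\nu'/d\nu$. Then $\varphi(Z_k)=\mathbb E[\varphi_0(Z_{N_1})\mid Z_k]$, so Lemma 8 gives $\|\varphi-1\|_{L^r(\nu)}\le C_r|z-z'|$ for every finite $r$.

Since $\varphi_0-1$ has mean zero, we may compare each $\delta_yQ^{k-N_1}$ with the chain started at $\mathsf M^{N_1}z$. This gives
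$$\|\varphi-1\|_{L^1(\nu)}\le Ce^{-ct_k}\,\mathbb E\big[(1+|Z_{N_1}-\mathsf M^{N_1}z|)\,|\varphi_0(Z_{N_1})-1|\big]\le Ce^{-ct_k}|z-z'|,$$
by Hölder's inequality, (21) and Lemma 8. Interpolating between $L^1$ and $L^{2r}$, we obtain
$$\|\varphi-1\|_{L^r(\nu)}\le C_re^{-c_rt_k}|z-z'|\qquad(1\le r<\infty). \tag{22}$$

*Step 2: a Poincaré-type inequality.* At step $k-N_1$, the chains $Z$ and $Z^0$ are within a bounded distance. Condition on their positions, and apply Lemma 8 in both directions to the last $N_1$ steps, with $\Gamma=K_3$. Hölder's and Jensen's inequalities give, for $g\ge0$ and $s>1$,
$$\nu(g)\le C_s\,\nu^0(g^s)^{1/s},\qquad \nu^0(g)\le C_s\,\nu(g^s)^{1/s}. \tag{23}$$
In particular, $\nu$ and $\nu'$ are absolutely continuous.

Fix $p_1\in(p,\alpha)$, and choose $s>1$ with $s/p'+1/p_1\le1/s^2$. We adapt the Gaussian interpolation of Maurey and Pisier (Pisier, 1986). Let $Y_k'$ be an independent copy of $Y_k$. By stability,
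$$U_u=\mathsf M^kz+(1-u)^{1/\alpha}Y_k+u^{1/\alpha}Y_k'$$
has law $\nu^0$ for every $u\in[0,1]$. Also $\int_0^1\|\dot U_u\|_{L^{p_1}}du\le2\|Y_k\|_{L^{p_1}}\le C$. For bounded Lipschitz $h$, we have $h(U_1)-h(U_0)=\int_0^1\nabla h(U_u)\cdot\dot U_u\,du$ almost surely. Hölder's inequality gives
$$\|h-\nu^0(h)\|_{L^{s^2}(\nu^0)}\le\|h(U_1)-h(U_0)\|_{L^{s^2}}\le C\|\nabla h\|_{L^{p'/s}(\nu^0)}.$$
Applying (23) to both ends, we obtain
$$\|h-\nu^0(h)\|_{L^s(\nu)}\le C\|\nabla h\|_{L^{p'}(\nu)}. \tag{24}$$

*Step 3: contraction.* We have $\nu'(h)-\nu(h)=\nu\big((\varphi-1)(h-\nu^0(h))\big)$. Use (22) with $r=s/(s-1)$, then (24) and Lemma 11. The result is
$$\mathcal W_p(\delta_zQ^k,\delta_{z'}Q^k)\le Ce^{-ct_k}|z-z'|.$$
Subdividing a segment removes the restriction $|z-z'|\le1$. For $k<N_1$, the bound follows from synchronous coupling. It extends to $p=1$ because $\mathcal W_1\le\mathcal W_p$. Integrating over a coupling of the initial laws gives (6).

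*Step 4: stability.* Under a synchronous step from $z$, the two full-gradient chains differ by at most $C\eta\rho\langle z\rangle$. By (6) and Lemma 7,
$$\mathcal W_p(\hat\mu_k,\mu_k)\le\sum_{j<k}\mathcal W_p\big(\hat\mu_{k-1-j}\widehat QQ^j,\ \hat\mu_{k-1-j}QQ^j\big)\le C\rho\sum_j\eta e^{-ct_j}\le C\rho.\qquad∎$$

## C. Proof of Theorem 5

A large jump sends a slowly decaying coordinate $a$ far from the origin. While $a$ is large, the other coordinate $y$ has an equilibrium that attracts from above and repels from below. The sign of the data perturbation decides whether $y$ stays there or falls through. The dynamics preserves order, so other trajectories cannot cancel this effect.

The time change $t\mapsto ct$ replaces $(\gamma,f,\zeta)$ by $(c\gamma,c^2f,c^{1+1/\alpha}\zeta)$ and preserves the stationary $\theta$-marginal. Our lower bounds use only that marginal, so we may take $\gamma=2$. Constants in this appendix may depend on the loss we construct.

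### C.1 The loss

Fix a small $\delta\in(0,1/8)$ and put $m_0=\delta/80$. Let $R_{j+1}=R_j^{1+2\delta}$ and $\Lambda_j=R_j^\kappa$, with $R_1$ large. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define
$$\psi(u)=\begin{cases}u-\frac12,&\frac12\le u\le1,\\ (3-u)/4,&1\le u\le3,\\ 0,&\text{otherwise},\end{cases}\qquad \Psi(u)=\int_0^u\psi.$$
For $\theta=(a,y)$ and $x\in[-1,1]$, set
$$\Xi(\theta)=\sum_j\Lambda_j^2\,\chi(a/R_j)\,\Psi(y/\Lambda_j),\qquad f(\theta,x)=\frac{m_0}2a^2+\frac14y^2-\Xi(\theta)-\frac{m_0x}{16}(a+y)_+^2.$$

For large $R_1$, the intervals $[R_j,2R_j]$ are disjoint, and so are the intervals $[\Lambda_j/2,3\Lambda_j]$. Each first or second derivative of $\Xi$ thus has at most one nonzero summand at any point. It follows that $\nabla\Xi$ is Lipschitz, has nonnegative coordinates, and satisfies $|\nabla\Xi|\le C|\theta|^\kappa$. Moreover, almost everywhere,
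$$|\partial_a^2\Xi|\le\tfrac12,\qquad \partial_a\partial_y\Xi\ge0,\qquad \partial_y^2\Xi\ge-\tfrac14. \tag{25}$$
Conditions H1 and H2 follow, as does H4 for $x=0$. Since $\theta\cdot\nabla f\ge\frac34m_0|\theta|^2-C|\theta|^{1+\kappa}$ and $f(0,x)=0$, Condition H3 holds and $f$ is bounded below.

### C.2 Order preservation

A dataset enters only through $\sigma=m_0\bar x/8$, where $\bar x$ is its mean. Let $\pi_\sigma$ be the stationary $\theta$-marginal, and put
$$\Pi_\sigma(\theta)=\theta-\nabla\widehat F(\theta,X_n)=\big((1-m_0)a,\ y/2\big)+\nabla\Xi(\theta)+\sigma(a+y)_+(1,1).$$
By (25), $\Pi_0$ is nondecreasing in the coordinatewise order. Let $g(t)=te^{-t}$, a probability density on $[0,\infty)$, and write $(g*w)(t)=\int_0^tg(t-u)w_u\,du$. Equation (2) is equivalent to
$$\theta_t=(g*\Pi_\sigma(\theta))(t)+(1+t)e^{-t}\theta_0+g(t)v_0+\zeta\int_0^tg'(t-u)L_u\,du. \tag{26}$$

We will use the following comparison principle. Let $\Pi$ be Lipschitz and nondecreasing, and let $w,\bar w$ be continuous. Then
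$$w-g*\Pi(w)\le\bar w-g*\Pi(\bar w)\quad\Longrightarrow\quad w\le\bar w.$$
Indeed, the hypothesis gives $|(w-\bar w)_+|\le C\,g*|(w-\bar w)_+|$, and Gronwall's inequality applies.

Fix $\sigma>0$. Let $\theta^\pm$ be the solutions for $\pm\sigma$, started at zero with the same noise. Since $\Pi_{-\sigma}\le\Pi_0\le\Pi_\sigma$, comparison gives
$$\theta_t^-\le\theta_t^+\quad\text{for all }t. \tag{27}$$

### C.3 A separating excursion

Let $\sigma$ be small, and let $j$ be minimal with $\sigma R_j^{1-\delta}\ge1$. Write $R=R_j$, $\Lambda=\Lambda_j$, $R_*=R^{1+\delta}$ and $T=40\log R$. Minimality gives
$$R^\delta\le\sigma R\le R^{3\delta}. \tag{28}$$

**Lemma 12.** *For all small $\sigma$ and every $t_*\ge T$, with probability at least $cR_*^{-\alpha}$,*
$$a_{t_*}^+\ge2R,\qquad y_{t_*}^+\ge\Lambda,\qquad y_{t_*}^-\le\Lambda/2.$$

*Proof.* Consider the following three independent events.

- At time $t_*-T$, both states have norm at most $\log R$.
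- On $(t_*-T,t_*]$, the process $\zeta L$ has exactly one jump of norm at least $R_*$. It occurs in the first unit of time, and its value $\mathsf J$ lies in $[R_*,2R_*]^2$.
- After removing jumps of norm at least $R_*$, the process $\zeta(L_t-L_{t_*-T})$ is bounded by $\log R$ on this interval.

As $R\to\infty$, the first event has probability tending to one by Lemma 7. The second has probability at least $cR_*^{-\alpha}$. The third has probability tending to one, because $TR_*^{-\alpha}\to0$ and $T^{1/\alpha}=o(\log R)$.

Work on their intersection. By Gronwall's inequality, the states are $O(\log R)$ until the jump. Restart the clock at the jump, so that $t_*$ becomes some $T'\in[T-1,T]$. By (26),
$$\theta_t^\pm=g(t)\mathsf J+(g*\Pi_{\pm\sigma}(\theta^\pm))(t)+O(\log R),\qquad0\le t\le T'. \tag{29}$$

*Step 1: the slow coordinate.* We have $|\Pi_{\pm\sigma}(\theta)|_\infty\le(1-m_0/2)|\theta|_\infty+C$. So (29) gives $|\theta_t^\pm|\le CR_*<R_{j+1}$. By (28), the term $\sigma(a+y)_+$ is then at most $CR^{4\delta}$. As $\nabla\Xi\ge0$, both solutions satisfy
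$$a\ge R_*g+(1-m_0)\,g*a-CR^{4\delta},\qquad y\ge R_*g+\tfrac12\,g*y-CR^{4\delta}.$$
With $\omega=\sqrt{1-m_0}$, the function $w_t=e^{-t}\sinh(\omega t)/\omega$ solves $w=g+(1-m_0)g*w$. Comparison yields
$$a_t^\pm\ge R_*e^{-t}\frac{\sinh(\omega t)}\omega-CR^{4\delta},\qquad y_t^\pm\ge R_*g(t)-CR^{4\delta}. \tag{30}$$
On $[1,T']$, the first term in the bound for $a$ is at least $cR_*e^{-m_0T}=cR^{1+\delta/2}$. Hence $a_t^\pm\ge2R$ and $a_t^\pm+y_t^\pm\ge R$ there.

Let $F_t^\pm$ be the second coordinate of $\Pi_{\pm\sigma}(\theta_t^\pm)$. Throughout $[0,T']$ we have $-CR^{4\delta}\le F_t^\pm\le CR_*$. On $[1,T']$, (28) gives
$$F_t^+\ge\Pi_*(y_t^+)+R^\delta,\qquad F_t^-\le\Pi_*(y_t^-)-R^\delta, \tag{31}$$
where $\Pi_*(y)=y/2+\sum_{i\le j}\Lambda_i\psi(y/\Lambda_i)$. This function is nondecreasing and satisfies
$$\Pi_*(y)\le\Lambda+\tfrac12(y-\Lambda)\ \text{ on }\mathbb R,\qquad \Pi_*(y)=\Lambda+\tfrac32(y-\Lambda)\ \text{ on }[\Lambda/2,\Lambda]. \tag{32}$$

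*Step 2: $y^+$ stays above $\Lambda$.* By (30), $y_1^+>\Lambda$. Suppose that $t\in(1,T']$ is the first time after 1 with $y_t^+=\Lambda$. Then $F_u^+\ge\Lambda+R^\delta$ on $[1,t]$. Since $\int_{t-1}^\infty g=e\,g(t)$, equation (29) gives
$$y_t^+\ge\Lambda+R^\delta-C\log R+g(t)\big(R_*-e(\Lambda+R^\delta+CR^{4\delta})\big)>\Lambda.$$
This is a contradiction.

*Step 3: $y^-$ passes below $\Lambda$.* Let $w=y^--\Lambda$. By (29), (31) and (32), for large $R$ and all $t\le T'$,
$$w_t-\tfrac12(g*w)(t)\le-R^\delta+C\log R+CR_*(1+t)e^{-t}\le-2+C_1R_*e^{-t/4}.$$
Since $g*e^{-\cdot/4}\le\frac{16}9e^{-\cdot/4}$, comparison gives $w_t\le-2+9C_1R_*e^{-t/4}$. Thus $\phi=\Lambda-y^-$ satisfies $\phi_t\ge1$ for $t\ge T_1:=8\log R$.

*Step 4: $y^-$ falls away.* For $u\ge T_1$, (31) and (32) give
$$\Lambda-F_u^-\ge\tfrac32\min\{\phi_u,\Lambda/2\}+R^\delta.$$
By (29),
$$\phi_t\ge(g*(\Lambda-F^-))(t)-2R_*g(t)-C\log R.$$
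Let $t\ge2T_1$. The term $R_*g(t)$ and the contribution of times $u\le T_1$ are $o(1)$. The integrand is positive for $u\ge T_1$, and $\int_0^4g>0.9$. Keeping only $u\in[t-4,t]$, and absorbing the errors into $R^\delta$, we get
$$\phi_t\ge\tfrac43\min\Big\{\inf_{[t-4,t]}\phi,\ \Lambda/2\Big\}.$$
By induction, $\phi_t\ge\min\{(4/3)^i,\Lambda/2\}$ for $t\in[2T_1+4i,T']$. For $i=\lceil4\log R\rceil$ we have $(4/3)^i\ge R$ and $2T_1+4i\le T'$. Hence $y_{T'}^-\le\Lambda/2$. ∎

### C.4 Completion of the proof

Apply (27) and Lemma 12 to the nondecreasing functions
$$h_1=y,\qquad h_2=\mathbf 1_{\{a\ge R,\ y\ge\Lambda\}},\qquad h_3=(y-\Lambda/2)_+.$$
Let $t_*\to\infty$, using the convergence in $\|\cdot\|_1$ from Appendix A.2. This gives
$$(\pi_\sigma-\pi_{-\sigma})(h_i)\ge c\Lambda R_*^{-\alpha}\quad(i=1,3),\qquad(\pi_\sigma-\pi_{-\sigma})(h_2)\ge cR_*^{-\alpha}. \tag{33}$$
The functions $h_1$ and $h_2$ yield
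$$\mathcal W_1(\pi_\sigma,\pi_{-\sigma})\ge cR^{\kappa-\alpha-\alpha\delta},\qquad\|\pi_\sigma-\pi_{-\sigma}\|_q\ge cR^{q-\alpha-\alpha\delta}.$$
For $h_3$, note that $h_3(\theta)-h_3(\theta')\le|\theta-\theta'|\mathbf 1_{\{y>\Lambda/2\}}$, and that $\pi_\sigma(y>\Lambda/2)\le C\Lambda^{-\alpha}$ by Lemma 7. Hölder's inequality yields
$$\mathcal W_p(\pi_\sigma,\pi_{-\sigma})\ge c\Lambda^{1+\alpha-\alpha/p}R_*^{-\alpha}\ge cR^{1-\alpha/p-2(1-\kappa)-\alpha\delta}.$$

Take $\sigma=m_0/(8n)$. By (28), $\sigma^{-1}\le R\le\sigma^{-1/(1-3\delta)}$. In each distance, one of $\pi_\sigma,\pi_{-\sigma}$ is at least half as far from $\pi_0$ as the two are from each other. Choosing $\delta$ small in terms of $\epsilon$ proves parts 1–3.

For part 4, $\mathcal R\equiv0$ and $\widehat{\mathcal R}(\theta)=\bar xy$. By symmetry of $\bar x$,
$$\mathrm{gen}=\tfrac12\,\mathbb E\big[|\bar x|\,(\pi_\sigma-\pi_{-\sigma})(h_1)\big],\qquad\sigma=m_0|\bar x|/8,$$
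and the integrand is nonnegative by (27). By the central limit theorem, the event $n^{-1/2}\le|\bar x|\le2n^{-1/2}$ has probability bounded away from zero for large $n$. On this event, (28) and (33) bound the integrand below by
$$c\,n^{-1/2}\,n^{-(\alpha-\kappa+\alpha\delta)/(2-6\delta)}.$$
Choosing $\delta$ small proves part 4. ∎
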